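\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Cest}{\mathsf{CntEst}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\poly}{\mathrm{poly}}

\title{Auditable Approximate Model Counting by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditable model counter supports its estimate with a certificate that a
weaker machine can check. For formulas on $n$ variables, Meel, Chakraborty and
Akshay gave a deterministic constant-factor counter that makes $O(n\log n)$
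calls to a witness-returning $\Sigma_3^P$ oracle and is audited by one
$\Sigma_2^P$ query on $O(n\log n)$ variables. We give a short proof of this
result that lowers both bounds to $O(n)$. The certificate is one tuple of hash
functions. It is sound by double counting, and it exists by a single
probabilistic argument.

Our audit query is a $\Pi_2^P$ statement but is not in prenex $\forall\exists$
form: it has an extra quantifier over an index of $O(\log n)$ bits. The earlier
proof needs the same quantifier, once an error in its quantifier order is
corrected. In prenex $\forall\exists$ form our query has $O(n^2)$ variables. We
show separately that this form requires more than $n^{1.1}$ variables if
certificates have polynomial length and the input formula is used only through
polynomially many black-box evaluations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The user of a model counter usually cannot tell whether the number it prints is
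right. Counting the solutions of a Boolean formula is $\#P$-hard~\cite{Valiant},
and even approximate counters are complicated programs. An \emph{auditable}
counter therefore prints a certificate as well, from which an independent
auditor can confirm the estimate. Trust then rests on the auditor and on the
proof that it is sound, so both should be as simple as possible.

We first recall the background. Stockmeyer~\cite{Stockmeyer}, using the hashing
technique of Sipser~\cite{Sipser}, showed that a $\Sigma_2^P$ oracle suffices
for deterministic approximate counting. Meel, Chakraborty and Akshay~\cite{MCA}
introduced the \emph{audit complexity} of a counter, which is the number of
variables in the auditor's single $\Sigma_2^P$ query. They obtained $O(n^2)$ by
splitting the solutions into balanced cells with $n$-wise independent hashing, a
tool also used in~\cite{BGP,Volkovich}. Their main result
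\cite[Theorems~5.1 and~5.5]{MCA} is a factor-$16$ counter with $O(n\log n)$
calls to a $\Sigma_3^P$ oracle and audit complexity $O(n\log n)$. We know of no
other proof of it. Tan et al.~\cite{Tan} address a different problem, that of
certifying a randomized counter given trusted randomness.

The proof in~\cite{MCA} has separate certificates for the upper and the lower
bound, at two different hash lengths. One exists by Markov's inequality and the
other by the Paley--Zygmund inequality, and a further lemma shows that the two
lengths are close. Each certificate loses a factor equal to its number of hash
functions. To recover this loss, the argument is run on $\log n$ copies of the
formula and a root is taken at the end. We ask: \emph{can one certificate give
both bounds, without any loss to recover?}

It can. We require each of the two tests to be passed by a constant fraction of
the hash functions, instead of by at least one. The number of hash functions
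then cancels. Our contributions are as follows.
\begin{enumerate}
\item We give a deterministic factor-$16$ counter that makes at most $n+1$ calls
to a witness-returning $\Sigma_3^P$ oracle. It is audited by one $\Sigma_2^P$
query on $O(n)$ variables, which contains one quantifier over an index of
$O(\log n)$ bits. The proof uses one hash length, no variance estimate and no
copies of the formula.
\item We explain the role of the index quantifier. The upper-bound formula
printed in~\cite{MCA} omits it and does not imply the bound claimed for it; the
argument given there is valid once it is restored. If only prenex
$\forall\exists$ queries are admitted, our proof gives $O(n^2)$ variables, and
neither proof gives $O(n\log n)$. We show that no black-box audit with
polynomially bounded certificate length and number of evaluations does.
\end{enumerate}

The ingredients of the first result are classical. Bounding a set from above by
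isolating its elements is due to Sipser~\cite{Sipser}. Bounding it from below by
hitting cells is due to Goldwasser and Sipser~\cite{GS}, and covering every cell
with several functions is in the spirit of Lautemann~\cite{Lautemann}. The idea
of pairing these two tests in an audit comes from~\cite{MCA}.
Inequality~\eqref{eq:single} below is the standard estimate behind the
Valiant--Vazirani lemma~\cite{VV}. What we add is the use of a single tuple with
multiplicities, and the observation that multiplicities can be checked with
$O(n)$ variables by quantifying over sets of indices.

Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:main} contains
the entire proof of the main result. Section~\ref{sec:prenex}, on which that
proof does not depend, treats prenex queries. We close in
Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $F$ is a Boolean formula on $n\ge1$ variables and
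$S\subseteq\{0,1\}^n$ is its set of solutions. We write $[t]=\{1,\dots,t\}$, and
logarithms are to base $2$.

\paragraph{Deterministic approximate counting (DAC):}
A deterministic algorithm solves DAC with factor $\kappa>1$ if it outputs a
number $\Cest$ with $|S|/\kappa\le\Cest\le\kappa|S|$. As in~\cite{MCA}, we take
$\kappa=16$. Any other fixed factor follows by conjoining a constant number of
disjoint copies of $F$, which changes our bounds only by constant factors.

\paragraph{Pairwise independent hash family:}
For $1\le m\le n+1$, let $\HH(n,m)$ consist of the maps
$h:\{0,1\}^n\to\{0,1\}^m$ given over $GF(2)$ by
$h(z)_j=b_j+\sum_{l=1}^n a_{j+l}z_l$. Each map is described by $O(n)$
coefficient bits, and $\exists h$ quantifies over these bits. We call the
elements of $\{0,1\}^m$ \emph{cells}. For random coefficients and $y\ne z$, the
pair $(h(y),h(z))$ is uniformly distributed. Indeed, if $l$ is the last position
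where $y$ and $z$ differ, then bit $j$ of $h(y)+h(z)$ involves $a_{j+l}$ and no
earlier bit does. So $h(y)+h(z)$ is uniform, and the bits $b_j$ make $h(z)$
uniform and independent of it.

\subsection{Audit Complexity}

We use the oracles of~\cite{MCA}. An oracle for a class answers any problem in
that class. In particular, one call to a $\Sigma_2^P$ oracle decides a $\Pi_2^P$
statement, by negation. The counter's oracle is \emph{witness-returning}: for a
true formula, it also supplies values for the outermost existential variables.

\begin{definition}[after {\cite[Definition~2.3]{MCA}}]
\label{def:audit}
An \emph{auditor} for a counter is a polynomial-time algorithm that receives
$F$, an estimate and a certificate, and makes at most one call to a $\Sigma_2^P$
oracle. It must accept the counter's output. It must reject every estimate that
is not within the promised factor of $|S|$, whatever the certificate. The
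counter has \emph{audit complexity} $r$ if it has an auditor whose query is a
formula with at most $r$ Boolean variables.
\end{definition}

As in~\cite{MCA}, the quantifier-free parts of a query need not be in CNF. We
count every quantified bit, and we never reuse a variable. A query may contain
an \emph{index quantifier} $\exists i\in[t]$, with $t$ polynomially bounded,
which costs $\lceil\log t\rceil$ variables. Such a quantifier does not raise the
complexity class, because
\begin{equation}
\label{eq:index}
\forall x\;\exists i\in[t]\;\forall y\;\theta(x,i,y)
\quad\Longleftrightarrow\quad
\forall x\;\forall y_1\cdots\forall y_t\;\bigvee_{i=1}^t\theta(x,i,y_i).
\end{equation}
Thus deciding sentences of the left-hand form, with $\theta$ quantifier-free, is
a problem in $\mathsf{coNP}$.

\section{A One-Certificate Counter and its Audit}
\label{sec:main}

A hash function $h$ \emph{isolates} a solution $z$ if no other solution is
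mapped to $h(z)$. It \emph{hits} a cell $\alpha$ if some solution is mapped to
$\alpha$. Put
\[
s=3(n+2),\qquad t=16s.
\]
Call a tuple $\hh=(h_1,\dots,h_t)\in\HH(n,m)^t$ \emph{good} if
\begin{itemize}
\item[(U)] every solution is isolated by $h_i$ for at least $s$ indices $i$, and
\item[(L)] every cell is hit by $h_i$ for at least $s$ indices $i$.
\end{itemize}
We give a necessary and a sufficient condition for a good tuple to exist.

\begin{claim}[Necessary]
\label{cl:nec}
If $\HH(n,m)^t$ contains a good tuple, then $|S|/16\le 2^m\le16|S|$.
\end{claim}

\begin{proof}
Each $h_i$ isolates at most $2^m$ solutions, so (U) gives $s|S|\le t2^m$. Each
$h_i$ hits at most $|S|$ cells, so (L) gives $s2^m\le t|S|$.
\end{proof}

\begin{lemma}[Sufficient]
\label{lm:suf}
If $2|S|\le2^m<4|S|$, then $\HH(n,m)^t$ contains a good tuple.
\end{lemma}

\begin{proof}
Let $h\in\HH(n,m)$ be random. For a solution $z$ and a cell $\alpha$, pairwise
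independence gives
\begin{equation}
\label{eq:single}
\Pr\bigl[S\cap h^{-1}(\alpha)=\{z\}\bigr]
\;\ge\;2^{-m}-(|S|-1)\,2^{-2m}\;\ge\;2^{-m-1}.
\end{equation}
These events are disjoint when $z$ is fixed and $\alpha$ varies, and also when
$\alpha$ is fixed and $z$ varies. Hence $h$ isolates a given solution with
probability at least $1/2$, and hits a given cell with probability at least
$|S|\,2^{-m-1}>1/8$.

Now choose $h_1,\dots,h_t$ independently. Fix a solution or a cell, and let $X$
be the number of $i$ for which $h_i$ isolates it or hits it, respectively. Then
$\mathsf{E}[2^{-X}]\le(1-\frac1{16})^t\le e^{-s}$. Since $(2/e)^3<1/2$, Markov's
inequality gives
\[
\Pr[X<s]\le(2/e)^s<2^{-(n+2)}.
\]
There are at most $2^n+2^{n+1}<2^{n+2}$ solutions and cells in total, so the
tuple is good with positive probability.
\end{proof}

It remains to express goodness with few variables. A property holds for at least
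$s$ indices exactly when, for every set $I$ of fewer than $s$ indices, it holds
for some index outside $I$. Encode subsets of $[t]$ by $t$ bits. Then (U) and
(L) are equivalent, respectively, to
\begin{align*}
\psi_U:={}&\forall z\;\forall I\;\exists i\in[t]\;\forall y\;
\Bigl[\bigl(F(z)\wedge|I|<s\bigr)\rightarrow
\Bigl(i\notin I\wedge
\neg\bigl(F(y)\wedge y\ne z\wedge h_i(y)=h_i(z)\bigr)\Bigr)\Bigr],\\
\psi_L:={}&\forall\alpha\;\forall J\;\exists u\;
\Bigl[\,|J|<s\rightarrow
\Bigl(F(u)\wedge\bigvee_{j=1}^t\bigl(j\notin J\wedge h_j(u)=\alpha\bigr)\Bigr)\Bigr].
\end{align*}
Let $\psi^F(m,\hh):=\psi_U\wedge\psi_L$. Parities and thresholds have explicit
polynomial-size formulas (see~\cite{Wegener}), so $\psi^F(m,\hh)$ can be written
down in polynomial time without auxiliary variables. By~\eqref{eq:index},
$\psi_U$ is a $\mathsf{coNP}$ statement. Hence $\psi^F(m,\hh)$ is a $\Pi_2^P$
statement, and $\exists\hh\;\psi^F(m,\hh)$ is a $\Sigma_3^P$ statement. The
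counter tries each value of $m$ in turn.

\begin{algorithm}[ht]
\caption{$\mathsf{Count}(F)$}
\label{algo:count}
\begin{algorithmic}[1]
\For{$m=1$ to $n+1$}
  \If{the $\Sigma_3^P$ oracle returns a witness $\hh$ for $\exists\hh\;\psi^F(m,\hh)$}
    \State \Return $\Cest=2^m$ with certificate $(m,\hh)$
  \EndIf
\EndFor
\State \Return $\Cest=0$ with the empty certificate
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:count}
Algorithm~\ref{algo:count} solves DAC with factor $16$ in polynomial time, using
at most $n+1$ calls to a witness-returning $\Sigma_3^P$ oracle. Its certificate
has $O(n^2)$ bits.
\end{theorem}

\begin{proof}
Any estimate returned inside the loop is correct by Claim~\ref{cl:nec}. If
$S\neq\emptyset$, then $m=\lceil\log|S|\rceil+1$ lies in $[n+1]$ and satisfies
the hypothesis of Lemma~\ref{lm:suf}. So $0$ is returned only when
$S=\emptyset$. The certificate lists $t=O(n)$ functions of $O(n)$ bits each.
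\end{proof}

\subsection{Auditing $\mathsf{Count}(F)$}

The auditor only has to check that the tuple it receives is good.

\begin{algorithm}[ht]
\caption{$\mathsf{Audit}(F,\Cest,\mathcal K)$}
\label{algo:audit}
\begin{algorithmic}[1]
\If{$\Cest=0$}
  \State accept if the oracle confirms $\forall z\,\neg F(z)$, and reject otherwise
\ElsIf{$\mathcal K=(m,\hh)$ with $m\in[n+1]$, $\hh\in\HH(n,m)^t$ and $\Cest=2^m$}
  \State accept if the oracle confirms $\psi^F(m,\hh)$, and reject otherwise
\Else
  \State reject
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:audit}
Algorithm~\ref{algo:count} has audit complexity $O(n)$. Specifically, it is
audited by one $\Sigma_2^P$ query on at most $100n+O(\log n)$ variables, with at
most one index quantifier.
\end{theorem}

\begin{proof}
Algorithm~\ref{algo:audit} accepts every output of Algorithm~\ref{algo:count}.
Conversely, if it accepts, then either $\Cest=0=|S|$, or $\hh$ is good and
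$\Cest=2^m$ is within a factor $16$ of $|S|$ by Claim~\ref{cl:nec}. The
variables of $\psi^F(m,\hh)$ are $z,y,u,\alpha,I,J$ and $i$. They have
$3n+m+2t+\lceil\log t\rceil\le100n+O(\log n)$ bits in total.
\end{proof}

Theorems~\ref{thm:count} and~\ref{thm:audit} give the main result of~\cite{MCA},
with the same approximation factor and the same oracles, and with $n$ in place
of $n\log n$.

\section{Restricting the Auditor to Prenex Queries}
\label{sec:prenex}

One could add to Definition~\ref{def:audit} the requirement that the query be a
prenex $\forall\exists$ formula. The pseudocode of~\cite{MCA}, which calls a
2QBF solver, suggests this reading. Our $\psi_L$ already has this form.
Rewriting $\psi_U$ by~\eqref{eq:index} takes $t$ copies of $y$, so the whole
query then has $O(n^2)$ variables. We show that the $O(n\log n)$ bound is not
established in~\cite{MCA} under this reading either, and that black-box methods
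cannot establish it.

\subsection{The Quantifier Order in the Earlier Audit}

The upper-bound test printed in \cite[Section~3]{MCA}, and reused in the final
audit there, is
\[
\forall z_1\,\forall z_2\;\bigvee_{i=1}^m
\bigl(F(z_1)\wedge h_i(z_1)=h_i(z_2)\rightarrow\neg F(z_2)\bigr).
\]
We read it with the condition $z_1\ne z_2$, without which it fails for every
satisfiable $F$. Claim~3.1 of~\cite{MCA} asserts that passing the test implies
$|S|\le m2^m$. However, the test says only that
$z\mapsto(h_1(z),\dots,h_m(z))$ is injective on $S$. Independent choices from
any pairwise independent family fail it with probability at most
$\binom{|S|}{2}2^{-m^2}$. For $S=\{0,1\}^{32}$ and $m=8$ this is less than $1$.
So some tuple passes, although $|S|=2^{32}$ and $m2^m=2^{11}$.

The accompanying proofs in~\cite{MCA} concern the intended condition, that every
solution is isolated by some $h_i$. Its prefix is
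$\forall z_1\,\exists i\,\forall z_2$, which has the same shape as that of
$\psi_U$. With this correction, the audit of~\cite{MCA} has $O(n\log n)$
variables in exactly the sense of Theorem~\ref{thm:audit}. Rewriting it
by~\eqref{eq:index} gives $\Theta(n^2\log^2n)$ variables in the worst case.

\subsection{A Black-Box Lower Bound}

A \emph{black-box $\forall\exists$ audit} with parameters $(L,w,r)$ has at most
$2^L$ certificates $c$, where the estimate is regarded as part of $c$. For each
$c$ and each $x,y\in\{0,1\}^r$ it has a deterministic procedure $D_{c,x,y}$,
which asks at most $w$ questions of the form ``is $z\in S$?'' and outputs a bit.
We say that $c$ \emph{accepts} $S$ if
$\forall x\,\exists y\;D_{c,x,y}(S)=1$. The audit is \emph{correct with factor
$\kappa$} if every $S\subseteq\{0,1\}^n$ is accepted by some certificate, and
$|S'|\le\kappa^2|S|$ whenever one certificate accepts both $S$ and $S'$. In
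prenex form, our query and those of~\cite{MCA} fit this model with
$L,w\le\poly(n)$.

\begin{proposition}
\label{prop:lower}
Fix $\kappa>1$ and let $L,w\le\poly(n)$. For all large $n$, every black-box
$\forall\exists$ audit that is correct with factor $\kappa$ has $r>n^{1.1}$.
\end{proposition}

Viola~\cite{Viola} found a similar gap between two and three quantifier blocks
in black-box simulations of probabilistic time. Step~1 below uses a standard
maximality argument for obtaining a spread distribution
(see~\cite{GLMWZ,ALWZ}). The counting in Step~2 is in the style of Razborov's
proof of the switching lemma~\cite{Razborov}.

\begin{proof}
Suppose that $r\le n^{1.1}$. Put $k=\lceil n^{0.2}\rceil$, $M=2^{\sqrt n}$,
$p=M/2^n$ and $q=1/(8\kappa^2)$. Form $U\subseteq\{0,1\}^n$ by including each
point independently with probability $p$. Form $S\subseteq U$ by keeping each
point of $U$ independently with probability $q$. By Markov's inequality,
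$|S|\le2qM$ with probability at least $1/2$. So for some certificate $c$, the
family $\FF$ of sets of size at most $2qM$ accepted by $c$ satisfies
$\Pr[S\in\FF]\ge2^{-L-1}$. Fix this $c$ and write $D_{x,y}$ for $D_{c,x,y}$.

\medskip\noindent\emph{Step 1: conditioning.}
Choose a set $A$ that maximizes $\Pr[A\subseteq S\in\FF]/(2pq)^{|A|}$, and let
$E$ be the event $A\subseteq S\in\FF$. Comparison with the empty set gives
\[
2^{-L-1}\le\Pr[E]/(2pq)^{|A|}\le2^{-|A|}.
\]
Hence $|A|\le L+1$ and $\Pr[E]\ge2^{-\poly(n)}$. For $T$ disjoint from $A$,
maximality gives $\Pr[T\subseteq S\mid E]\le(2pq)^{|T|}$. Given $S$, the points
outside $S$ belong to $U$ independently, each with probability at most $p$.
Summing over the possible values of $T\cap S$, we obtain
\begin{equation}
\label{eq:spread}
\Pr[T\subseteq U\mid E]\le(2pq+p)^{|T|}\le(2p)^{|T|}
\qquad\text{whenever }T\cap A=\emptyset.
\end{equation}

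\medskip\noindent\emph{Step 2: choosing $U$.}
We exclude two kinds of configuration.

Suppose that some $D_{x,y}$, run on some superset of $A$, receives the answer
``yes'' for at least $k$ distinct points outside $A$. Call the set of the first
$k$ such points a \emph{trace}. A trace is determined by $x$, $y$ and the
positions in the run at which its points are first asked about. So there are at
most $2^{2r}w^k$ traces. By~\eqref{eq:spread}, the probability given $E$ that
$U$ contains a trace is at most $2^{2r}(2pw)^k$. This is $o(1)$, because
$2pw=2^{-n+o(n)}$ and $r=o(kn)$.

For a set $P$, let $W_x(P)$ be the set of points that $D_{x,y}$ asks about when
run on $P$, where $y$ is the first string with $D_{x,y}(P)=1$. If there is no
such $y$, let $W_x(P)=\emptyset$. A \emph{chain} for $x$ is a sequence
\[
A=Q_0\subseteq P_1\subset Q_1\subseteq\dots\subseteq P_k\subset Q_k
\]
in which $|P_j\setminus Q_{j-1}|<k$ and $Q_j=P_j\cup\{e_j\}$ for some
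$e_j\in W_x(P_j)\setminus P_j$. Apply~\eqref{eq:spread} to $Q_k\setminus A$ and
sum over $x$ and over the successive choices in a chain. The probability given
$E$ that some chain lies inside $U$ is at most
\[
2^r\Bigl(\sum_{l<k}(2^n\cdot2p)^l\cdot2pw\Bigr)^k
\le2^r\bigl((2M)^k\cdot2pw\bigr)^k=o(1),
\]
since $(2M)^k=2^{O(n^{0.7})}$.

Chernoff's bound gives $\Pr[\,|U|<M/2\mid E\,]\le e^{-M/8}/\Pr[E]=o(1)$.
Finally, by Bayes' rule, the sets $U$ with $\Pr[E\mid U]<\Pr[E]/2$ have total
probability at most $1/2$ given $E$. We can therefore fix a set $U$ that
contains no trace and no chain, and that satisfies $|U|\ge M/2$ and
$\Pr[E\mid U]\ge2^{-\poly(n)}$.

\medskip\noindent\emph{Step 3: a large set covered locally by $\FF$.}
Now only $S\subseteq U$ is random. We fix the membership in $S$ of some points,
in rounds. Suppose there is a set $T$ of at most $k^2$ unfixed points of $U$
such that no outcome $S$ consistent with $E$ and with the earlier rounds
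contains $T$. Then fix $S\cap T$ so as to maximize the conditional probability
of $E$. The value $S\cap T=T$ has probability at least $q^{k^2}$ and rules out
$E$. So the round multiplies the conditional probability of $E$ by at least
$(1-q^{k^2})^{-1}\ge\exp(q^{k^2})$. The process therefore stops within
$q^{-k^2}\poly(n)$ rounds, having fixed $2^{O(n^{0.4})}=o(M)$ points.

Let $S^*$ be $U$ without the points fixed to lie outside $S$. Since the process
has stopped,
\begin{equation}
\label{eq:local}
\text{for every $T\subseteq S^*$ with $|T|\le k^2$ there is $S\in\FF$ with }
A\cup T\subseteq S\subseteq S^*.
\end{equation}
Moreover $|S^*|>M/4=\kappa^2\cdot2qM$, so $c$ does not accept $S^*$. Fix $x$
such that $D_{x,y}(S^*)=0$ for all $y$.

\medskip\noindent\emph{Step 4: building a chain.}
Start from $Q_0=A$, which lies in $S^*$ by~\eqref{eq:local}. Let $j\le k$, and
suppose that $A\subseteq Q_{j-1}\subseteq S^*$ and
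$|Q_{j-1}\setminus A|\le(j-1)k$. By~\eqref{eq:local} there is $S\in\FF$ with
$Q_{j-1}\subseteq S\subseteq S^*$. Since $c$ accepts $S$, some $y$ has
$D_{x,y}(S)=1$. Let $P_j$ consist of $Q_{j-1}$ and the points answered ``yes''
in this run. As $U$ contains no trace, $|P_j\setminus Q_{j-1}|<k$.

The procedure $D_{x,y}$ runs identically on $P_j$ and on $S$, so it outputs $1$
on $P_j$. Hence $W_x(P_j)$ is the set of questions asked on $P_j$ by some
$D_{x,y'}$ with $D_{x,y'}(P_j)=1$. But $D_{x,y'}(S^*)=0$ and
$P_j\subseteq S^*$, so some $e_j\in W_x(P_j)$ lies in $S^*\setminus P_j$. Put
$Q_j=P_j\cup\{e_j\}$. Then $Q_j\subseteq S^*$ and $|Q_j\setminus A|\le jk$.
After $k$ steps we have a chain inside $U$, contrary to the choice of $U$.
\end{proof}

\section{Discussion and Perspectives}
\label{sec:discussion}

The factor $\log n$ in~\cite{MCA} pays for the loss incurred when a single
successful hash function is allowed to pass a test. Demanding a constant
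fraction of successes removes that loss and shortens the proof. All that a user
of the audit has to trust is the encoding $\psi^F$ and the two inequalities in
Claim~\ref{cl:nec}, which use no property of the hash family.

For prenex $\forall\exists$ queries, the best black-box audit complexity lies
between $n^{1.1}$ and $O(n^2)$. We have not optimized the lower exponent, and it
would be interesting to know whether the truth is quadratic.
Proposition~\ref{prop:lower} says nothing about auditors that exploit the syntax
of $F$, and we leave open whether they can reach $O(n\log n)$ variables in
prenex form.

\begin{thebibliography}{99}

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Annals of Mathematics} 194, 2021.

\bibitem{BGP}
M.~Bellare, O.~Goldreich and E.~Petrank.
Uniform generation of NP-witnesses using an NP-oracle.
\emph{Information and Computation} 163, 2000.

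\bibitem{GS}
S.~Goldwasser and M.~Sipser.
Private coins versus public coins in interactive proof systems.
In \emph{Proc.\ STOC}, 1986.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing} 45, 2016.

\bibitem{Lautemann}
C.~Lautemann.
BPP and the polynomial hierarchy.
\emph{Information Processing Letters} 17, 1983.

\bibitem{MCA}
K.~S.~Meel, S.~Chakraborty and S.~Akshay.
Auditable algorithms for approximate model counting.
In \emph{Proc.\ AAAI}, 2024. Formulas and statement numbers cited here are those
of arXiv:2312.12362, December 2023.

\bibitem{Razborov}
A.~A.~Razborov.
Bounded arithmetic and lower bounds in Boolean complexity.
In \emph{Feasible Mathematics II}, Birkh\"auser, 1995.

\bibitem{Sipser}
M.~Sipser.
A complexity theoretic approach to randomness.
In \emph{Proc.\ STOC}, 1983.

\bibitem{Stockmeyer}
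L.~Stockmeyer.
The complexity of approximate counting.
In \emph{Proc.\ STOC}, 1983.

\bibitem{Tan}
Y.~K.~Tan, J.~Yang, M.~Soos, M.~O.~Myreen and K.~S.~Meel.
Formally certified approximate model counting.
In \emph{Proc.\ CAV}, 2024. arXiv:2406.11414.

\bibitem{Valiant}
L.~G.~Valiant.
The complexity of enumeration and reliability problems.
\emph{SIAM Journal on Computing} 8, 1979.

\bibitem{VV}
L.~G.~Valiant and V.~V.~Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science} 47, 1986.

\bibitem{Viola}
E.~Viola.
On approximate majority and probabilistic time.
\emph{Computational Complexity} 18, 2009.

\bibitem{Volkovich}
I.~Volkovich.
Yet another proof that $\mathsf{BPP}\subseteq\mathsf{PH}$.
ECCC Report TR26-004, 2026.

\bibitem{Wegener}
I.~Wegener.
\emph{The Complexity of Boolean Functions}.
Wiley--Teubner, 1987.

\end{thebibliography}

\end{document}
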